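# Queries Versus Cross-Group Communication in Budgeted Treatment Effect Estimation with Rough Nuisances

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted heterogeneous treatment effect (HTE) estimation, a learner sees the covariates and treatments of $m$ units and may query $B$ outcomes. Core-set methods choose these queries by covering the treated and control groups separately. We show that their worst-case accuracy is limited by the number $K$ of bits that pass between the groups during selection. Assume bounded outcomes, strict overlap, and an unknown covariate density on $[0,1]^d$ that is bounded above and below. Let the propensity score, baseline and effect have Hölder orders $\alpha\le1$, $\beta\le1$ and $\gamma$. We prove that the minimax squared error is
$$B^{-\frac{2}{2+d/\gamma}}+\big(m\cdot\min\{m,B+K\}\big)^{-\frac{2}{2+d/\gamma+d/(\alpha+\beta)}},$$
up to a factor $m^{o(1)}$ everywhere and up to constants outside a narrow transition window. Uniform sampling attains the rate for $K=0$, so greedy core-sets in a fixed representation cannot improve its exponent. At low smoothness, a vanishing fraction of the outcomes suffices for the full-data rate, but selecting them takes $\Omega(m)$ bits.

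## 1. Introduction

Heterogeneous treatment effects describe who benefits from an intervention. In many observational studies, covariates and treatments are already on record, while each outcome needs an expensive follow-up such as a biopsy. The analyst must then decide whom to follow up.

Qin, Wang & Zhou (2021) formulated this problem and bounded the estimation error using the covering radius of the queried units within each treatment group. Their algorithm CoreSet approximates the best radius within a factor of two. Their method QHTE alternates CoreSet with representation learning. We ask how much could be gained from a better radius, a better representation, or a different acquisition score.

Our starting point is a structural feature of CoreSet. Given the representation, the order in which it selects treated units does not depend on the controls, and vice versa. When the baseline outcome is rough, however, the most informative units are the rare ones with an unusually close neighbor in the other group. Finding them is a set intersection problem. We therefore count the bits $K$ that the groups exchange while choosing queries. The final estimator is unrestricted and sees the whole pool. The count is also a literal cost when treated patients and controls are held in different registries.

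We make three contributions, all in the model of Section 3, where the nuisance functions have smoothness at most one and the covariate density is unknown.

First, we prove a lower bound for all adaptive rules with $B$ queries and $K$ bits. Second, we give a method that attains it, which determines the minimax exponent for every $(m,B,K)$. Third, we deduce that CoreSet with a fixed representation, greedy score-based rules, and QHTE with few batches and training on queried units cannot improve the exponent of uniform sampling. At low smoothness and intermediate budgets, all of them are polynomially suboptimal.

We also show that the unknown density is essential. If the density is known to be uniform, the rate for $K=m$ is attainable with no communication.

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 give the lower and upper bounds. Section 6 compares querying rules, and Section 7 concludes. The appendices contain the full proofs.

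## 2. Related Work

With all outcomes observed, Gao & Han (2020) showed that keeping only well-matched pairs is nearly minimax when the baseline and effect have smoothness at most one. Kennedy et al. (2024) found the pointwise rate with a smooth propensity score, building on Robins et al. (2008). Liu & Neykov (2026) obtained global rates, and Hou & Li (2026) found the pointwise exponent for rough covariate densities. The exponent at our endpoint $B=m$ is due to this line of work, which restricts neither queries nor communication.

For budgeted estimation, Qin et al. (2021) adapted the core-sets of Sener & Savarese (2018). Jesson et al. (2021) proposed Bayesian acquisition scores. Wen et al. (2025) argued that within-group radii neglect the alignment of the groups, and added counterfactual radii to the upper bound. Our lower bound quantifies how much coordination such alignment needs. Gao et al. (2026) proved a minimax bound for linear effects when the learner also assigns treatments. The first term of our rate is the active regression bound of Castro et al. (2005).

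Our proofs use several known ideas. The communication argument follows the Hellinger approach of Bar-Yossef et al. (2004) to set disjointness, a problem studied under product distributions by Babai et al. (1986). Our protocol uses the random supersets of Håstad & Wigderson (2007); see Brody et al. (2014) for finding whole intersections. Andoni et al. (2019) studied a trade-off between samples and communication in two-party distribution testing. Moment-matched priors appear in Lepski et al. (1999) and Wu & Yang (2016). Bonvini et al. (2023) combined Assouad's lemma with mixtures over nuisance functions.

## 3. Problem Setup

Let $(X_i,T_i,Y_i)$, $i\le m$, be independent copies of $(X,T,Y)\in[0,1]^d\times\{0,1\}\times[0,1]$. Write $f$ for the density of $X$, and set
$$\pi(x)=P(T=1\mid X=x),\qquad \mu_t(x)=\mathbb E[Y\mid X=x,T=t],\qquad \tau=\mu_1-\mu_0 .$$
Under consistency and ignorability, $\tau$ is the HTE. Distances are in the maximum norm. Fix $\alpha\in[0,1]$, $\beta\in(0,1]$ and $\gamma>0$. The class $\mathcal P$ consists of the laws satisfying three assumptions.

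**Assumption 1** (Design). *$1/2\le f\le2$ and $1/4\le\pi\le3/4$.*

**Assumption 2** (Nuisances). *$|\pi(x)-\pi(x')|\le\|x-x'\|^\alpha$ and $|\mu_0(x)-\mu_0(x')|\le\|x-x'\|^\beta$. The first condition is vacuous when $\alpha=0$.*

**Assumption 3** (Effect). *The derivatives of $\tau$ of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by one. Those of top order are $(\gamma-\lceil\gamma\rceil+1)$-Hölder with constant one.*

**Definition 1** ($(B,K)$-rule). Two holders share a random seed, the treatment vector and an initially empty board. Holder $t$ also knows the covariates of group $t$. The shared information determines whose turn it is and when the exchange ends.

On its turn, a holder may adaptively query units of its own group and privately see their outcomes. It then does one of the following:

- It writes a bit on the board, at cost $1$.
- It *posts* one of its units, at cost $\lceil\log_2 2m\rceil$. A post shows the unit's index, its exact covariates, and its outcome if that has been queried.

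Both holders may make further queries after the exchange. On every input, there are at most $B$ queries in total and the total cost is at most $K$.

For $K\ge2m\lceil\log_22m\rceil$, the holders can post everything they learn, so every adaptive querying strategy is included.

An estimator $\hat\tau$ may use the seed, **all** $m$ pairs $(X_i,T_i)$, and all queried outcomes. For integers $1\le B\le m$ and $K\ge0$, the minimax risk is
$$R(m,B,K)=\inf_{\text{rule},\,\hat\tau}\ \sup_{P\in\mathcal P}\ \mathbb E\int(\hat\tau-\tau)^2f .$$
Throughout, we write
$$\kappa=2+\frac d\gamma,\qquad \lambda=\frac d{\alpha+\beta},\qquad n=\min\{m,B+K\},$$
$$\Psi(m,B,K)=B^{-2/\kappa}+(mn)^{-2/(\kappa+\lambda)}.$$
Positive constants $c,C$ depend only on $d,\alpha,\beta,\gamma$ unless stated otherwise. For a measure $\nu$, we write $\nu(G)=\int G\,d\nu$.

## 4. Theory

The lower bound has two ingredients. The first says that rules with little communication rarely query a unit that is close to the other group. The second yields a prior under which all other queries are useless.

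**Definition 2.** Unit $i$ is *$\delta$-matched* if some unit $j$, queried or not, has $T_j\ne T_i$ and $\|X_i-X_j\|\le\delta$.

**Lemma 1.** *For every $P\in\mathcal P$, every $\delta>0$ and every $(B,K)$-rule, the expected number of queried $\delta$-matched units is at most $Cmn\delta^d$.*

*Proof.* Given the board, the holders' data remain independent. Appendix A uses this to bound the probability of querying a member of a close pair by two single-unit quantities, whose sum over all units is $O(B+K)$. □

**Remark.** When $m\delta^d$ is small, a random unit is $\delta$-matched with probability of order $m\delta^d$. One bit is therefore worth at most a constant number of random queries.

A holder can find close neighbors *within* its own group for free, and such clusters can be informative. The next lemma hides the effect from them. In it, $F_t$ is a local density factor for group $t$, $\xi$ is a local baseline, and $s$ is a local effect.

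**Lemma 2.** *Fix an integer $k\ge1$ and $\eta\in(0,1]$. There is $A=A(k,\eta)\ge1$ with the following property. For $0<a\le\eta/3$ and $0<b\le1$, there are finitely supported laws $\nu_s$ of $(F_0,F_1,\xi)$, indexed by $0\le s\le ab/A$, such that:*

1. *$F_t\in[1,1+\eta]$, $|F_1-F_0|\le2a$ and $|\xi|\le b$. The law of $(F_0,F_1)$ does not depend on $s$.*
2. *For $t\in\{0,1\}$, $1\le p\le k$ and $0\le q\le k$, the moment $\nu_s\big(F_t^p(\xi+ts)^q\big)$ does not depend on $s$.*
3. *For $0\le p,p',q\le k$, we have $|(\nu_s-\nu_0)(F_0^pF_1^{p'}\xi^q)|\le As$.*

*Proof.* Appendix B perturbs a product law by a signed measure that shifts the baseline as seen by the treated group and leaves the control moments unchanged. □

**Theorem 3.** *Under Assumptions 1–3, $R(m,B,K)\ge cB^{-2/\kappa}$. For every $\theta>0$ there is also $c_\theta>0$ such that*
$$R(m,B,K)\ge c_\theta\,\Psi(m,B,K)\qquad\text{if } n\le m^{\kappa/\lambda}\text{ or } n\ge m^{\kappa/\lambda+\theta},$$
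*and $R(m,B,K)\ge c_\theta\, m^{-\theta}\,\Psi(m,B,K)$ in all cases.*

*Proof.* We place a copy of Lemma 2 at each site of a fine grid. With high probability, only matched queries then carry information, and Lemma 1 bounds their number. Appendix C gives the argument. □

**Remark.** The bound applies to every estimator and allows queries to depend on earlier outcomes. A better regression method cannot make up for a lack of communication during selection.

## 5. The Proposed Method

Our method inspects a fixed collection of tiny cubes, called *cells*, which together contain about $n$ units. A cell is *shared* if it contains units of both groups. The holders discard unshared cells until they can afford to query the rest. The *representative* of a group in a cell is its unit of smallest index there. Appendix D specifies the cells.

---

**Algorithm 1** Filter and query

**Input:** the cells, $B$, and $n=\min\{m,B+K\}$.

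1. Holder $t$ sets $S_t$ to the set of cells occupied by group $t$. Set $s\leftarrow n/100$.
2. While $s>B/2$:
   - For each holder, the seed supplies $4^{\lceil s\rceil}$ fresh, independent, uniformly random sets of cells.
   - Each holder writes the index of the first of its sets that contains $S_t$, or an arbitrary index if there is none.
   - Each holder intersects $S_t$ with the set named by the other. Set $s\leftarrow3s/4$.
3. If $|S_t|\le B/2$, holder $t$ queries its representative in every cell of $S_t$.

**Output:** a piecewise polynomial fitted to the outcome differences in shared cells.

---

**Theorem 4.** *Under Assumptions 1–3, $R(m,B,K)\le C\,\Psi(m,B,K)$. Moreover, querying $B$ units uniformly at random attains risk $C\,\Psi(m,B,0)$, with an estimator that also uses the unqueried covariates.*

*Proof.* With high probability, each round of Algorithm 1 keeps all shared cells and removes about half of the others. For uniform sampling, we match in the whole pool and reweight the queried members of the pairs. See Appendix D. □

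The lower bound relies on the density being unknown, as the following result shows.

**Theorem 5.** *Over the laws in $\mathcal P$ with $f\equiv1$, some $(B,0)$-rule and estimator have risk at most $C\,\Psi(m,B,m)$.*

*Proof.* Since $\pi(1-\pi)=\pi-\pi^2=(1-\pi)-(1-\pi)^2$, each holder can produce the same weight function from its own units and close pairs. See Appendix E. □

**Remark.** This rule deliberately queries near-duplicates within a group, which a covering objective treats as redundant.

## 6. Comparison of Querying Rules

Call a rule *greedy* if it repeatedly selects the unselected unit with the highest score. The score may depend on the unit's index, covariates and treatment, on the seed, and on the records and outcomes acquired so far. Uncertainty sampling with any model trained on the queried data is an example.

By QHTE we mean Algorithm 3 of Qin et al. (2021), with the balancing penalty evaluated on queried units as in their Algorithm 2.

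**Corollary 6.** *Fix $\theta>0$, and let $B\le m^{\kappa/\lambda}$ or $B\ge m^{\kappa/\lambda+\theta}$. Whatever estimator is used, the worst-case risk over $\mathcal P$ is at least:*

1. *$c_\theta\Psi(m,B,0)$ for CoreSet with any fixed representation;*
2. *$c_\theta\Psi(m,B,0)/\log 2m$ for any greedy rule;*
3. *$c_\theta\Psi(m,B,0)/(I\log 2m)$ for QHTE with $I$ batches.*

*Proof.* CoreSet selects a subset of the first $B$ units in each group's farthest-point order. Querying all those units is a $(\min\{2B,m\},0)$-rule.

To simulate a greedy step, both holders post their best candidate. The winner is posted again once it has been queried. Hence $K=3B\lceil\log_22m\rceil$ suffices.

QHTE is greedy within each batch. Retraining needs only the queried records and their multiplicities in the augmented core-sets. Each holder can compute its own multiplicities and write them on the board. Hence $K=(I+3)B\lceil\log_22m\rceil$ suffices.

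Now apply Theorem 3, using its first bound if $B\le m^{\kappa/\lambda}$, and using $2/(\kappa+\lambda)\le1$ otherwise. □

**Corollary 7.** *Suppose $\kappa<\lambda$, so that the full-data risk has order $m^{-4/(\kappa+\lambda)}$. As $m\to\infty$, this order is attainable over $\mathcal P$ if and only if*
$$B=\Omega\big(m^{2\kappa/(\kappa+\lambda)}\big)\quad\text{and}\quad B+K=\Omega(m).$$

*Proof.* Theorem 4 gives sufficiency. The first bound of Theorem 3 gives the condition on $B$. Increasing $K$ cannot increase $R$, so we may raise $n$ to $n'=\max\{n,\lceil m^{(1+\kappa/\lambda)/2}\rceil\}$. Theorem 3 then forces $n'=\Omega(m)$, and hence $n=\Omega(m)$. □

*Table 1. Worst-case risk with the best estimator, for a Lipschitz baseline ($\beta=1$), $\alpha=0$ and $d=\gamma=9$.*

| Querying rule | Outcomes | Risk |
|---|---|---|
| Uniform sampling | $\sqrt m$ | $\Theta(m^{-1/4})$ |
| CoreSet, fixed representation | $\sqrt m$ | $\Omega(m^{-1/4})$ |
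| Greedy, or QHTE with $O(1)$ batches | $\sqrt m$ | $\Omega(m^{-1/4}/\log m)$ |
| Best rule with $K=m^u$, $\frac12\le u\le1$ | $\sqrt m$ | $\Theta(m^{-(1+u)/6})$ |
| Query everything | $m$ | $\Theta(m^{-1/3})$ |

These worst-case statements are compatible with the gains that Qin et al. observed on particular datasets. Variants that retrain very often, or balance representations over the whole pool, can have large $K$. Corollary 6 does not rule out gains for them.

## 7. Conclusion

We determined the minimax exponent of budgeted HTE estimation as a function of the pool size, the query budget and the communication between groups, for rough designs and nuisance smoothness at most one. In this model, a polynomial improvement over uniform sampling needs polynomially more bits than queries. We leave open the exact order inside the transition window of Theorem 3, and the trade-off for smoother nuisances or densities.

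## A. Proof of Lemma 1

Condition on the seed and the treatment vector. The records $Z_i=(X_i,Y_i)$ are then independent. Each $X_i$ has density at most $6$, so it lies in any given ball of radius $\delta$ with probability at most $v_\delta=6(2\delta)^d$. The expected number of all $\delta$-matched units is at most $m^2v_\delta$. It remains to prove the bound $Cmv_\delta(B+K)$.

**Step 1: the information on the board.** Let $w$ be the final board with all covariate and outcome values erased. It retains the bits, the posted indices, and whether each post showed an outcome. An entry of cost $e$ can be encoded by a type bit followed by $e$ bits. So there are at most $2^{2K+1}-1\le8^K$ possible values of $w$.

Let $S$ be the set of posted indices, and put $\Pi=(w,Z_S)$. This determines the board. Consistency with $\Pi$ imposes one condition on the treated records and a separate condition on the control records. Hence the two groups are independent given $\Pi$.

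Given $\Pi$, the unposted records follow their prior law conditioned on this consistency event. Let $a(\Pi)$ be the prior probability of that event. The Kullback–Leibler divergence of the posterior from the prior is $\ln(1/a(\Pi))$.

Also, $a$ is the density of $\Pi$ with respect to the measure that counts $w$ and gives $Z_S$ its prior law. That measure has mass at most $8^K$. By Jensen's inequality,
$$\mathbb E\ln(1/a(\Pi))\le\ln\mathbb E[1/a(\Pi)]\le K\ln8 .$$

Below, densities and integrals for unit $i$ are with respect to the prior law of $X_i$. For $i\notin S$, let $q_i$ be the posterior density of $X_i$. Divergence from a product law is superadditive, decreases under marginalization, and dominates squared Hellinger distance. Therefore
$$\mathbb E\sum_{i\notin S}\int(1-\sqrt{q_i})^2\le K\ln 8. \tag{1}$$

**Step 2: single units.** Let $A_i$ be the event that unit $i$ is neither queried nor posted. Let $p_i$ be the density of the subprobability measure $P(X_i\in\cdot\,,A_i\mid\Pi)$. Thus $p_i=0$ for $i\in S$, and $p_i\le q_i$ otherwise. Since $\mathbb Ep_i(x)=P(A_i\mid X_i=x)\le1$, the function
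$$H_i(x)=1-\mathbb E\sqrt{p_i(x)}$$
is nonnegative.

For $i\notin S$, we have $(1-\sqrt{p_i})^2\le2(1-\sqrt{q_i})^2+2(q_i-p_i)$. It follows that
$$1-\int\sqrt{p_i}=\frac12\int(1-\sqrt{p_i})^2+\frac12\Big(1-\int p_i\Big)\le\int(1-\sqrt{q_i})^2+\frac32P(A_i^c\mid\Pi).$$
For $i\in S$, the left side equals $P(A_i^c\mid\Pi)=1$. At most $B+K$ units are queried or posted. Summing over $i$ and using (1) gives
$$\sum_i\int H_i\le K\ln8+\tfrac32(B+K)\le4(B+K). \tag{2}$$

**Step 3: pairs.** Let $T_i\ne T_j$. The event $A_i$ is determined by $\Pi$ and the records of $i$'s group, and likewise for $A_j$. Put $u=\sqrt{p_i(x)}$ and $v=\sqrt{p_j(y)}$. Conditional independence gives, for almost all $(x,y)$,
$$P(A_i\cap A_j\mid X_i=x,X_j=y)=\mathbb E[u^2v^2].$$
Now
$$1-u^2v^2\le2(1-uv)\le2(1-u)+2(1-v)+(1-u)^2+(1-v)^2 .$$
Since $\mathbb Eu^2\le1$, we have $\mathbb E(1-u)^2\le2H_i(x)$, and similarly for $v$. Hence
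$$P(i\text{ is queried}\mid X_i=x,X_j=y)\le4H_i(x)+4H_j(y).$$
Integrate over $\|x-y\|\le\delta$ and sum over ordered pairs in opposite groups. By (2), the total is at most $8mv_\delta\sum_i\int H_i\le32mv_\delta(B+K)$. □

## B. Proof of Lemma 2

Constants here depend on $k$ and $\eta$. Write $[z]$ for the point mass at $z$.

Put $z_l=1+l\eta/(3k)$ for $1\le l\le k$. Let $\bar\nu$ be the uniform law of $(F_0,F_1)$ on the $2k$ pairs $(z_l,z_l)$ and $(z_l,(1+a)z_l)$. These pairs satisfy the bounds in (1) of the lemma.

The Vandermonde system
$$\sum_lw_lz_l^p=\frac{\bar\nu(F_1^p)}{(1+a)^p-1},\qquad1\le p\le k,$$
has a solution with $|w_l|\le C/a$. Define the signed measure
$$\omega=\sum_lw_l\big([(z_l,(1+a)z_l)]-[(z_l,z_l)]\big).$$
It satisfies $\omega(F_0^p)=0$ for all $p$, and $\omega(F_1^p)=\bar\nu(F_1^p)$ for $1\le p\le k$. For $p,p'\le k$,
$$|\omega(F_0^pF_1^{p'})|=\big((1+a)^{p'}-1\big)\Big|\sum_lw_lz_l^{p+p'}\Big|\le C. \tag{3}$$

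Let $U$ be uniform on $\{0,b/k,\dots,b\}$. For $0\le s\le b$, Lagrange interpolation gives a signed measure $\Delta_s$ on these nodes such that
$$\Delta_s(G)=U(G(\cdot-s))-U(G)$$
for all polynomials $G$ of degree at most $k$. Each Lagrange polynomial has derivative $O(1/b)$ on $[-b,b]$, so the weights of $\Delta_s$ are $O(s/b)$. Also $\Delta_s(1)=0$ and $|\Delta_s(\xi^q)|\le ks$ for $q\le k$.

Set
$$\nu_s=\bar\nu\otimes U+\omega\otimes\Delta_s .$$
The first term gives each atom mass $1/(2k(k+1))$, and the second changes it by $O(s/(ab))$. So $\nu_s\ge0$ when $A$ is large. Since $\Delta_s(1)=0$, it is a probability law with marginal $\bar\nu$. This proves the first property.

The second property for $t=0$ follows from $\omega(F_0^p)=0$. For $t=1$,
$$\nu_s\big(F_1^p(\xi+s)^q\big)=\bar\nu(F_1^p)\,(U+\Delta_s)\big((\xi+s)^q\big)=\bar\nu(F_1^p)\,U(\xi^q).$$
The third property follows from (3) and the bound on $\Delta_s(\xi^q)$. □

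## C. Proof of Theorem 3

**Step 1: reduction to testing.** Put $r=\lceil\gamma\rceil+2$. Let $\varphi$ be the density of a sum of $r$ independent uniform vectors in $[0,1]^d$. This B-spline is $C^{\lceil\gamma\rceil}$, has support $[0,r]^d$, and its integer translates sum to one. For each integer $L\ge1$,
$$\varphi(x)=\sum_{j\in\mathbb Z^d}e_j\,\varphi(Lx-j),\qquad0\le e_j\le1. \tag{4}$$
Here $e_j$ is $L^d$ times the probability that $r$ independent uniform elements of $\{0,\dots,L-1\}^d$ sum to $j$.

For small $\varepsilon>0$, let $h=C_1\varepsilon^{1/\gamma}$. Put $\psi_v(x)=\varphi(x/h-rv)$ for $v\in\{0,\dots,\lfloor1/(rh)\rfloor-1\}^d$. These $V\asymp h^{-d}$ functions have supports in $[0,1]^d$ with disjoint interiors. For large $C_1$, every
$$\tau_\sigma=\varepsilon\sum_v\sigma_v\psi_v,\qquad\sigma\in\{0,1\}^V,$$
satisfies Assumption 3.

Suppose each $\sigma$ has a prior on laws in $\mathcal P$ with effect $\tau_\sigma$. Let $\mathbb P_\sigma$ be the resulting law of the estimator's observations, and let $\sigma^v$ be $\sigma$ with coordinate $v$ flipped. Decode $\sigma_v$ by choosing whichever of $0$ and $\varepsilon\psi_v$ is closer to $\hat\tau$ in $L^2(\operatorname{supp}\psi_v)$. Each decoding error contributes at least $c\varepsilon^2h^d$ to the loss. As in Assouad's lemma, the risk is therefore at least $c\varepsilon^2$ provided that
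$$\operatorname*{avg}_{\sigma,v}\ \mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^v})\le\tfrac12. \tag{5}$$

**Step 2: the first bound.** Take $f\equiv1$, $\pi\equiv\mu_0\equiv1/2$ and Bernoulli outcomes. By the chain rule, $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^v})$ is at most $C\varepsilon^2$ times the expected number of queries with $\psi_v(X_i)>0$. Pinsker's and Jensen's inequalities bound the average in (5) by $(C\varepsilon^2h^dB)^{1/2}$. Thus (5) holds for $\varepsilon=cB^{-1/\kappa}$.

This proves $R\ge cB^{-2/\kappa}$. If $n\le m^{\kappa/\lambda}$, then $(mn)^{-2/(\kappa+\lambda)}\le n^{-2/\kappa}\le B^{-2/\kappa}$, so this case is finished.

In Steps 3–6, assume $n\ge m^{\kappa/\lambda+\theta}$. This forces $\lambda>\kappa$, and hence $\gamma>\alpha+\beta$. Constants may now depend on $\theta$. The first bound covers bounded $m$, so assume $m$ is large. Put $k=\lceil4/\theta\rceil$.

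**Step 3: the hard laws.** Let $\delta_0=C_2\varepsilon^{1/(\alpha+\beta)}$. For small $\varepsilon$ we have $\delta_0\le h$. Choose $\delta\in[\delta_0,2\delta_0]$ such that $h/\delta$ is an integer.

Put $\varphi_j(x)=\varphi(x/\delta-j)$. Call $j$ a *site* if $\varphi_j$ is not identically zero on $[0,1]^d$. There are $O(\delta^{-d})$ sites. By (4),
$$\tau_\sigma=\sum_js_j\varphi_j,\qquad 0\le s_j\le\varepsilon.$$
Flipping $\sigma_v$ changes $s_j$ only for $j$ in a set $\mathcal J_v$, and these sets are disjoint.

Define the cutoff
$$\chi_j(x)=\big(1-\operatorname{dist}(x,\operatorname{supp}\varphi_j)/\delta\big)_+ .$$
It equals one on $\operatorname{supp}\varphi_j$ and is supported on a cube $\Gamma_j$ of side $(r+2)\delta$. Every point lies in at most $\Lambda=(r+3)^d$ of these cubes.

Apply Lemma 2 with $\eta=2^{1/\Lambda}-1$, $a=c_2\delta^\alpha$ and $b=c_2\delta^\beta$, where $c_2$ is small. Choose $C_2$ large enough that $\varepsilon\le ab/A$.

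Given site variables $\vartheta=(F_{0j},F_{1j},\xi_j)_j$, put
$$g_t(x)=\prod_j\big(1-\chi_j(x)+\chi_j(x)F_{tj}\big),\qquad Z(\vartheta)=\int_{[0,1]^d}(g_0+g_1).$$
Let $(X,T)$ have density $g_t(x)/Z(\vartheta)$. Let $Y$ be Bernoulli with mean
$$\mu_t(x)=\tfrac12+\sum_j(\xi_j+ts_j)\varphi_j(x).$$
We may assume $b+\varepsilon\le1/4$. The effect of this law is $\tau_\sigma$. Since $1\le g_t\le2$, Assumption 1 holds.

For Assumption 2, the function
$$\chi\mapsto\ln\frac{1+\chi(F_1-1)}{1+\chi(F_0-1)}$$
has derivative at most $|F_1-F_0|\le2a$ in absolute value on $[0,1]$. The log-odds of $\pi$ are $\ln(g_1/g_0)$, so
$$|\pi(x)-\pi(x')|\le Ca\min\{1,\|x-x'\|/\delta\}.$$
The same bound holds for $\mu_0$ with $b$ in place of $a$. Thus the law belongs to $\mathcal P$ for a small $c_2$ depending only on $d$ and $\gamma$.

**Step 4: a prior with independent posterior sites.** Under $\sigma$, draw $\vartheta$ from the law proportional to
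$$Z(\vartheta)^m\bigotimes_j\nu_{s_j}.$$
The factor $Z^m$ cancels the normalization in the likelihood of the $m$ pairs $(X_i,T_i)$. By Lemma 2(1), the marginal law of these pairs does not depend on $\sigma$.

Generate outcomes in two stages. First draw a site $J_i$ with $P(J_i=j\mid X_i)=\varphi_j(X_i)$. Then draw $Y_i$ as a Bernoulli variable with mean $\frac12+\xi_{J_i}+T_is_{J_i}$. This gives the required $\mu_t$.

Let $W$ consist of the seed and all triples $(X_i,T_i,J_i)$. We reveal $W$ to the estimator, which can only help it. The law of $W$ does not depend on $\sigma$.

Given $W$, the sites are independent. Site $j$ has law $\nu_{s_j}$ reweighted by
$$w_j=\prod_{i:X_i\in\Gamma_j}\big(1-\chi_j(X_i)+\chi_j(X_i)F_{T_ij}\big)\ \ge1 .$$
Hence the outcome vectors $(Y_i)_{i:J_i=j}$ are independent across $j$ given $W$. When $s_j=s$, the mass function at site $j$ is
$$M_{j,s}(y)=\frac{\nu_s\Big(w_j\prod_{i:J_i=j}\big[\frac12+(2y_i-1)(\xi_j+T_is)\big]\Big)}{\nu_0(w_j)}. \tag{6}$$

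**Step 5: only matched queries carry information.** Let $\mathcal G$ be the event that every $\Gamma_j$ contains at most $k$ units. Fix $W\in\mathcal G$ and a site $j$ to which some unit is assigned.

Suppose all units in $\Gamma_j$ have the same treatment $t$. An assigned unit has $\chi_j(X_i)=1$. So $w_j$ is a polynomial in $F_{tj}$ of degree at most $k$ with no constant term. By Lemma 2(2), the function (6) does not depend on $s$.

For an arbitrary site, we have $|M_{j,s}(y)-M_{j,0}(y)|\le Cs$. Indeed, deleting the terms $T_is$ changes the numerator of (6) by $O(s)$. The remaining integrand is a polynomial with bounded coefficients and degree at most $k$ in each variable, so Lemma 2(3) applies.

All marginal probabilities of $M_{j,s}$ are at least $4^{-k}$. The conditional probability that one outcome equals one, given any others at the site, lies in $[1/4,3/4]$. It therefore changes by $O(\varepsilon)$ when $\sigma_v$ is flipped, and the corresponding divergence is $O(\varepsilon^2)$.

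Let $N_v$ count the queried $(r+2)\delta$-matched units with $J_i\in\mathcal J_v$. If $\Gamma_j$ contains both treatments, every unit assigned to $j$ is $(r+2)\delta$-matched. Given $W$, each query is determined by earlier queried outcomes. The chain rule gives, on $\mathcal G$,
$$\mathrm{KL}\big(\mathbb P_\sigma(\cdot\mid W)\,\big\|\,\mathbb P_{\sigma^v}(\cdot\mid W)\big)\le C\varepsilon^2\,\mathbb E_\sigma[N_v\mid W]. \tag{7}$$

**Step 6: choosing $\varepsilon$.** Apply Lemma 1 for each fixed $\vartheta$ and average. This gives $\sum_v\mathbb E_\sigma N_v\le Cmn\delta^d$. By (7) and Pinsker's and Jensen's inequalities, the average in (5) is at most
$$\mathbb P(\mathcal G^c)+\big(C\varepsilon^2h^d\delta^dmn\big)^{1/2}\le\mathbb P(\mathcal G^c)+\big(C\varepsilon^{\kappa+\lambda}mn\big)^{1/2}.$$
Take $\varepsilon=c_0(mn)^{-1/(\kappa+\lambda)}$, with $c_0$ small enough that the last term is at most $1/4$. Then
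$$m\delta^d\le C(m^\kappa/n^\lambda)^{1/(\kappa+\lambda)}\le Cm^{-\theta/2}.$$
A union bound gives
$$\mathbb P(\mathcal G^c)\le C\delta^{-d}(m\delta^d)^{k+1}=Cm(m\delta^d)^k\le C/m.$$
Thus (5) holds for large $m$. Together with Step 2, this gives $R\ge c_\theta\Psi$.

**Step 7: the window.** Suppose $m^{\kappa/\lambda}<n<m^{\kappa/\lambda+\theta}$. Then $\kappa<\lambda$, and it suffices to treat $\theta\le1-\kappa/\lambda$. Increase $K$ until $n=\lceil m^{\kappa/\lambda+\theta}\rceil$. This cannot increase $R$, and it decreases $\Psi$ by a factor of at most $2m^\theta$. Step 6 now gives the last assertion. □

## D. Proof of Theorem 4

We aim for risk $C\varepsilon^2$. The zero estimator has risk at most one, so we may assume that $\varepsilon$ is below any fixed constant.

### D.1. From block averages to a function

Put $h=1/\lceil\varepsilon^{-1/\gamma}\rceil$ and divide $[0,1]^d$ into *windows* of side $h$. On a window, consider polynomials $p$ of degree less than $\lceil\gamma\rceil$ in each coordinate, with the supremum norm $\|p\|$ over that window.

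Fix an interior tensor grid of $\lceil\gamma\rceil^d$ nodes, the same in each window up to translation and scaling. Surround each node by a cube of side $\zeta h$, called a *block*. Interpolation bounds $\|p\|$ by a constant times the largest absolute value of $p$ at a node. Also, $p$ varies by at most $C\zeta\|p\|$ on a block. So for a small constant $\zeta$, the blocks are disjoint, lie in the window, and satisfy
$$\|p\|\le C\max_Q|\varpi_Q(p)| \tag{8}$$
for any positive measures $\varpi_Q$ on the blocks $Q$ with masses in $[1/16,1]$.

**Lemma 8.** *Suppose that for each block we compute a number $D_Q$ and a linear functional $L_Q$ on these polynomials. Suppose there are possibly random measures $\varpi_Q$ as above, and an event $\mathcal E$ with $P(\mathcal E^c)\le C\varepsilon^2$, such that*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\big(|D_Q-\varpi_Q(\tau)|^2+\|L_Q-\varpi_Q\|_*^2\big)\Big]\le C\varepsilon^2$$
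*for every $Q$, where $\|\cdot\|_*$ is the dual norm. Then some estimator has risk $O(\varepsilon^2)$.*

*Proof.* In each window, a Taylor polynomial $p^*$ of $\tau$ has $\|p^*\|\le C_0$ and $\|\tau-p^*\|\le C\varepsilon$. Let $\hat p$ minimize $\max_Q|L_Q(p)-D_Q|$ over $\|p\|\le C_0$. Then
$$\max_Q|L_Q(\hat p-p^*)|\le2\max_Q|L_Q(p^*)-D_Q|.$$
On $\mathcal E$, inequality (8) gives
$$\|\hat p-\tau\|\le C\varepsilon+C\max_Q\big(|D_Q-\varpi_Q(\tau)|+\|L_Q-\varpi_Q\|_*\big).$$
A window has a bounded number of blocks, and the loss is bounded off $\mathcal E$. Square, take expectations and integrate. □

### D.2. Algorithm 1

**Cells.** Set
$$\varepsilon=\max\{B^{-1/\kappa},(mn)^{-1/(\kappa+\lambda)}\},\qquad\rho=\frac{\varepsilon^{-\kappa}}n,\qquad\delta^d=\frac\rho m,\qquad N=\Big\lfloor \frac{c_1nh^d}\rho\Big\rfloor .$$
Then $n\rho\le B$, $\rho\le1$ and $\delta^{\alpha+\beta}\le\varepsilon$. For small $\varepsilon$, we have $N\ge1$ and $N\rho^2\asymp\varepsilon^{-2}$. Since $N\delta^d\le c_1h^d$, each block can hold $N$ disjoint cubes of side $\delta$ if $c_1\le(\zeta/2)^d$. These cubes are the cells.

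A cell is shared with probability at most $\rho^2$. It contains exactly one unit of each group with probability at least
$$m(m-1)(\delta^d/8)^2(1-2/m)^{m-2}\ge c\rho^2 .$$
The indicators of being shared are increasing functions of disjoint sets of multinomial counts. They are therefore negatively associated and obey Chernoff bounds (Dubhashi & Ranjan, 1998).

For small $c_1$, the expected number of units in cells is at most $n/200$, and the expected number of shared cells is at most $B/16$. So, except with probability $Ce^{-cB}+Ch^{-d}e^{-c/\varepsilon^2}\le C\varepsilon^2$, the following hold:

- At most $n/100$ units lie in cells.
- At most $B/8$ cells are shared.
- Each block has at least $c\varepsilon^{-2}$ shared cells.

**Budgets.** The algorithm always makes at most $B$ queries. A round costs $4\lceil s\rceil\le8s$ bits, so all rounds cost at most $0.32n$. A round occurs only if $n>50B$, in which case $K\ge n-B>0.98n$. Thus the algorithm is a $(B,K)$-rule.

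**Filtering.** Assume the three events above. Suppose a round starts with $|S_0|,|S_1|\le s$ and with all shared cells retained. A holder finds no containing set with probability at most $\exp(-2^{\lceil s\rceil})$.

If it finds one, the named set keeps all shared cells and keeps each other cell of the receiver independently with probability $1/2$. There are at most $B/8\le s/4$ shared cells, so the receiver's new size has mean at most $5s/8$. By Hoeffding's inequality, it exceeds $3s/4$ with probability at most $e^{-s/32}$.

Summing over the geometric sequence of values $s>B/2$, the failure probability is $O(1/B)=O(\varepsilon^2)$. Let $\mathcal E$ be the event that no failure of any kind occurs. On $\mathcal E$, both representatives of every shared cell are queried.

**Estimation.** In a shared cell, write $(X^t,Y^t)$ for the representative of group $t$. Let $\bar D_Q$ average $Y^1-Y^0$ over the $n_Q$ shared cells of block $Q$. Let $\varpi_Q$ be the empirical law of their points $X^1$.

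Condition on every unit's treatment and cell membership. The representatives are then independent. Within a cell, $X^1$ and $X^0$ have densities proportional to $f\pi$ and $f(1-\pi)$. The odds $\pi/(1-\pi)$ vary by a factor $1+O(\delta^\alpha)$ on the cell, so these two laws have total variation distance $O(\delta^\alpha)$. Since $\mu_0$ varies by at most $\delta^\beta$,
$$\big|\mathbb E[Y^1-Y^0-\tau(X^1)]\big|=\big|\mathbb E\mu_0(X^1)-\mathbb E\mu_0(X^0)\big|\le C\delta^{\alpha+\beta}.$$
The summands are bounded and independent. Under this conditioning, therefore,
$$\mathbb E|\bar D_Q-\varpi_Q(\tau)|^2\le C(\varepsilon^2+1/n_Q). \tag{9}$$
Lemma 8 applies with $D_Q=\bar D_Q$ and $L_Q=\varpi_Q$, where unavailable quantities are set to zero.

### D.3. Uniform sampling

Use the same $\varepsilon,\rho,\delta$ with $n=B$, but take $N=\lfloor c_1mh^d/\rho\rfloor$. The cells still fit in their blocks. Except with probability $O(\varepsilon^2)$, every block now has $n_Q\ge c(m/B)\varepsilon^{-2}$. The estimator can identify all representatives from the pool, and (9) still holds.

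Form $D_Q$ from $\bar D_Q$ by replacing each outcome $Y_i$ with $(m/B)Y_i\mathbf 1\{i\text{ is queried}\}$. Given the full data, $D_Q$ is unbiased for $\bar D_Q$.

Sampling indicators are negatively correlated and outcomes are nonnegative. So each group's average has conditional variance at most $m/(Bn_Q)$. Hence $D_Q$ has conditional variance at most $4m/(Bn_Q)=O(\varepsilon^2)$, and Lemma 8 applies. □

## E. Proof of Theorem 5

Let $\varepsilon=\max\{B^{-1/\kappa},m^{-2/(\kappa+\lambda)}\}$, again assumed small, and use the blocks of Appendix D.1. Put $\delta_*^d=\varepsilon^{-\kappa}/(8m^2)$. Then $\delta_*^{\alpha+\beta}\le\varepsilon$ and $\delta_*^d\le1/m\le C\varepsilon^2h^d$. We can therefore tile each block by cells of side $\delta\in[\delta_*/2,\delta_*]$.

Call two distinct units *twins* if they have the same treatment and lie in the same cell. The holders query the first $B'=\lfloor B/2\rfloor$ units of the pool. Each holder also queries all of its units that have a twin, provided there are at most $B/4$ of them. This is a $(B,0)$-rule.

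The number of ordered twin pairs has mean at most $m^2\delta^d\le B/8$. Its variance is $O(m^2\delta^d+m^3\delta^{2d})=O(B)$. By Chebyshev's inequality, all twins are queried except with probability $O(1/B)=O(\varepsilon^2)$.

For a bounded function $G$, write $G_i=G(X_i,T_i,Y_i)$. With $|Q|$ the volume of block $Q$, define
$$\hat S_Q(G)=\frac1{B'|Q|}\sum_{i\le B':\,X_i\in Q}G_i-\frac1{m(m-1)\delta^d|Q|}\sum_{(i,j)\text{ twins in }Q}G_i .$$
The first term has variance at most $C\|G\|_\infty^2/(B|Q|)$.

The second term is a U-statistic. Its kernel has second moment at most $\|G\|_\infty^2/(\delta^d|Q|)$. The kernel's conditional means given either unit have second moment at most $\|G\|_\infty^2/|Q|$. Since $B\le m$,
$$\operatorname{Var}\hat S_Q(G)\le C\|G\|_\infty^2\Big(\frac1{B|Q|}+\frac1{m^2\delta^d|Q|}\Big)\le C\|G\|_\infty^2\varepsilon^2. \tag{10}$$

Let $\bar\pi$ be the cellwise average of $\pi$. Let $\varpi_Q$ have density $\pi(1-\bar\pi)/|Q|$ on $Q$, so that its mass lies in $[1/16,1]$. Set
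$$L_Q(p)=\hat S_Q\big(t\,p(x)\big),\qquad D_Q=\hat S_Q\big((2t-1)y\big).$$
Because $f\equiv1$, we have $\mathbb EL_Q(p)=\varpi_Q(p)$ and
$$\mathbb ED_Q=\frac1{|Q|}\int_Q\big[\pi(1-\bar\pi)\mu_1-(1-\pi)\bar\pi\mu_0\big]=\varpi_Q(\tau)+\frac1{|Q|}\int_Q(\pi-\bar\pi)\mu_0 .$$
The function $\pi-\bar\pi$ integrates to zero on each cell, so the last term is at most $\delta^{\alpha+\beta}\le\varepsilon$ in absolute value. Apply (10) to $D_Q$, and to $L_Q$ on the Lagrange basis of the window. This verifies the hypothesis of Lemma 8 and gives risk $O(\varepsilon^2)=O(\Psi(m,B,m))$. □
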